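\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\RR}{\mathbb R}
\newcommand{\ta}{\tilde{\bm\alpha}}
\newcommand{\tb}{\tilde{\bm\beta}}

\title{Elementary Proofs of Safe Pattern Pruning and Multiple Safe Screening for Predictive Pattern Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}

Predictive pattern mining fits a sparse linear model whose features are substructures of sets, graphs, or sequences.
There are exponentially many such patterns, so most must be discarded without being listed.
\citet{yoshida} justify this by the Safe Pattern Pruning (SPP) rule and complement it with a closed-form screening rule for two reference solutions.
In this study, we give simpler, self-contained proofs of both theorems at full strength.
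The pruning rule follows from one substitution into the definition of the dual objective.
The closed form follows from moving a point along one line segment.
We use no dual optimal solution, strong duality, strong convexity, subdifferentials, or Lagrange multipliers.
The proofs do not need the loss to be convex, and they cover the degenerate cases in which the original closed form is undefined.

\section*{Keywords}

Predictive pattern mining, Safe pattern pruning, Safe screening, Duality gap, Intersection of balls

\section*{Introduction}

When the input of a prediction model is a gene set, a molecule, or a protein sequence, one often wants to know which parts of it drive the prediction.
Predictive pattern mining assigns a coefficient to every substructure, or \emph{pattern}, and uses an $L_1$ penalty to make most coefficients vanish.
\emph{Safe screening} \citep{ghaoui} certifies that a coefficient vanishes before the model is fitted.
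The SPP rule \citep{nakagawa,yoshida} gives such a certificate for a pattern and all its extensions at once.
It is the main theorem of \citet{yoshida}.
Their second theorem, the multiple safe screening rule, supports their model selection method, and we treat it as well.

Earlier work offers three approaches to rules of this kind.
The first is that of the two SPP papers.
They enclose the dual optimal solution in a ball determined by the duality gap \citep{fercoq}, maximize a linear function over a hyperplane section of the ball, and compare the maximum with the SPP score.
The second approach, the shortest previous route known to us, is to apply the sphere test of \citet[Theorems 3 and 6 and Eq.~(8)]{ndiaye}.
This skips the constrained maximization.
It still needs the primal-dual optimality relations, the strong convexity of the conjugate of a smooth convex function, and the optimality condition of the dual problem.
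The third approach obtains the gap-based test from a more general one.
\citet{tran} construct a smaller ball, using strong duality and a refined Fenchel--Young inequality.
\citet{herzet} dispense with the enclosing region, and recover a slightly modified sphere test when the conjugate of the loss is strongly convex.

With two reference solutions, one must also maximize a linear function over the intersection of two balls.
Without the intercept constraint, the resulting formula is the Intersection Test of \citet{ogawa}.
The dome test is its analogue for a ball and a half-space \citep{xiang}.
\citet{yoshida} derive their version from a change of coordinates for intersecting spheres and two systems of Lagrange multipliers.

Our contribution is to remove this machinery, by means of two observations.
First, neither theorem mentions the dual optimal solution.
It suffices to locate the negative gradient of the loss at a primal minimizer, and we never need to know that this vector solves the dual problem.
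Second, if neither ball has its highest point inside the other, then every point of their intersection can be moved uphill into the flat disc that the balls share.

The rules themselves are due to the authors cited above, and our tools are classical.
Evaluating a quadratic upper bound at a gradient step is a standard device \citep[proof of Theorem 2.1.5]{nesterov}, and here it yields an instance of the refined Fenchel--Young inequality in \citet{tran}.
Separating positive and negative terms to bound all extensions of a pattern comes from boosting-based mining \citep{kudo,saigo}.
The shared disc lies in the radical hyperplane of the two spheres, which also appears in the proof of \citet{yoshida}.
None of the cited results is assumed below.

\section*{Results}

\subsection*{Notations}

We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\bm 1$ for the all-ones vector, and $\bm x_{:j}$ for column $j$ of a matrix $X$.
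For $\bm u\neq\bm 0$, let $\Pi_{\bm u}(\bm a)=(\bm u^\top\bm a/\|\bm u\|^2)\bm u$.
We put
\[
H=\{\bm\alpha\in\RR^n\mid\bm 1^\top\bm\alpha=0\},
\qquad
\bar{\bm a}=\bm a-\Pi_{\bm 1}(\bm a),
\]
so that $\bar{\bm a}$ is the orthogonal projection of $\bm a$ onto $H$.
The conjugate of a real-valued function $f$ is $f^*(\bm v)=\sup_{\bm u}\{\bm u^\top\bm v-f(\bm u)\}$, which may be $+\infty$.

\subsection*{Problem Setup: Predictive Pattern Mining}

Let $S_1,\ldots,S_n$ be the training inputs and $p_1,\ldots,p_d$ the patterns, partially ordered by inclusion $\sqsubset$.
Define $X\in\{0,1\}^{n\times d}$ by $x_{ij}=1$ if and only if $p_j\sqsubset S_i$.
Transitivity gives
\begin{equation}\label{eq:mono}
p_j\sqsubset p_k\quad\Longrightarrow\quad 0\le x_{ik}\le x_{ij}\quad\text{for all }i\in[n].
\end{equation}

The responses enter through a loss $L:\RR^n\to\RR$ whose gradient is Lipschitz continuous with constant $\gamma>0$.
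For $\lambda>0$ and $\kappa\ge0$, the Elastic Net penalty and the primal and dual objectives are
\begin{align*}
\Omega(\bm\beta)&=\lambda\Bigl(\|\bm\beta\|_1+\frac\kappa2\|\bm\beta\|^2\Bigr),\\
P(\bm\beta,\beta_0)&=L(X\bm\beta+\beta_0\bm 1)+\Omega(\bm\beta),\\
D(\bm\alpha)&=-L^*(-\bm\alpha)-\Omega^*(X^\top\bm\alpha).
\end{align*}
As in \citet{yoshida}, the minimum of $P$ is taken to be attained.
Throughout, $(\bm\beta^*,\beta_0^*)$ is an arbitrary minimizer.

A \emph{feasible solution} is a triple $R=(\tb,\tilde\beta_0,\ta)\in\RR^d\times\RR\times H$ with $D(\ta)>-\infty$.
Its radius and ball are
\[
r(R)=\sqrt{2\gamma\bigl(P(\tb,\tilde\beta_0)-D(\ta)\bigr)},
\qquad
B(R)=\{\bm\alpha\in\RR^n\mid\|\bm\alpha-\ta\|\le r(R)\}.
\]

\subsection*{Sparse Learning and Safe Screening}

The following lemma is all that we need to know about the optimization problem.
It replaces the gap-based enclosure of the dual optimal solution \citep{fercoq,ndiaye}.

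\begin{lemm}[Location of the gradient]\label{lem:grad}
Let $\bm\theta=-\nabla L(X\bm\beta^*+\beta_0^*\bm 1)$.
\begin{enumerate}
\item[(a)] We have $\bm\theta\in H$, and $|\bm x_{:k}^\top\bm\theta|\ge\lambda$ for each $k\in[d]$ with $\beta_k^*\neq0$.
\item[(b)] For every feasible solution $R$, the radius $r(R)$ is real and $\bm\theta\in B(R)$.
\end{enumerate}
\end{lemm}

Note S1 contains the proof.

\subsection*{Safe Pattern Pruning (SPP)}

By \eqref{eq:mono}, the column of a pattern controls the columns of all its extensions.
Together with Lemma~\ref{lem:grad}, this gives the main theorem.

\begin{theo}[SPP rule; \citealp{yoshida}]\label{the:spp}
Given a feasible solution $R$ and $j\in[d]$, put
\[
v_j(R)=\max\Bigl\{\sum_{i:\tilde\alpha_i>0}x_{ij}\tilde\alpha_i,\ -\sum_{i:\tilde\alpha_i<0}x_{ij}\tilde\alpha_i\Bigr\}+r(R)\|\bm x_{:j}\|.
\]
If $v_j(R)<\lambda$, then $\beta_k^*=0$ for every $k\in[d]$ with $p_j\sqsubset p_k$, including $k=j$.
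\end{theo}

We prove this in Note S2.

\paragraph{Remark.}
The original statement prints $p_k\sqsubset p_j$ for the descendants $p_k$ of $p_j$.
Its proof and algorithm, like the version of \citet{nakagawa}, concern the extensions of $p_j$, as above.
The rule would be false for subpatterns.
For example, take inputs $\{A\},\{A,B\},\emptyset$, the loss $L(\bm z)=\frac12\|\bm z-(2,1,-1)^\top\|^2$, and $(\lambda,\kappa)=(1,0)$.
The model with coefficient $1$ on $\{A\}$ and all other parameters zero has $P=2=D((1,0,-1)^\top)$, so it is optimal.
For this feasible solution the score of $\{A,B\}$ is $0$, although $\{A\}$ is active.

\subsection*{SPP with Multiple Pairs of Feasible Solutions}

Model selection often supplies two feasible solutions $R_1$ and $R_2$.
For $\ell=1,2$, let $\bm c_\ell\in H$ be the dual component of $R_\ell$, and write $r_\ell=r(R_\ell)$ and $B_\ell=B(R_\ell)$.
Put $\bm\delta=\bm c_1-\bm c_2$ and
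\begin{align*}
C_1&=\bigl\{\bm a\in\RR^n\mid 2r_1\bm a^\top\bm\delta\le(r_2^2-r_1^2-\|\bm\delta\|^2)\|\bar{\bm a}\|\bigr\},\\
C_2&=\bigl\{\bm a\in\RR^n\mid 2r_2\bm a^\top\bm\delta\ge(r_2^2-r_1^2+\|\bm\delta\|^2)\|\bar{\bm a}\|\bigr\}.
\end{align*}
These are the sets of \citet{yoshida} with denominators cleared, so they remain defined when a radius or $\bar{\bm a}$ vanishes.

\begin{theo}[Multiple safe screening rule; \citealp{yoshida}]\label{the:multi}
For every $\bm a\in\RR^n$, the maximum of $\bm a^\top\bm\alpha$ over $\bm\alpha\in B_1\cap B_2\cap H$ equals
\[
U(\bm a)=
\begin{cases}
\bm a^\top\bm c_1+r_1\|\bar{\bm a}\|,&\bm a\in C_1,\\
\bm a^\top\bm c_2+r_2\|\bar{\bm a}\|,&\bm a\in C_2,\\
\bm a^\top\bm c'+r'\|\bar{\bm a}-\Pi_{\bm\delta}(\bm a)\|,&\text{otherwise},
\end{cases}
\]
where
\[
t=\frac12\Bigl(1+\frac{r_2^2-r_1^2}{\|\bm\delta\|^2}\Bigr),\qquad
\bm c'=t\bm c_1+(1-t)\bm c_2,\qquad
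r'=\sqrt{r_2^2-t^2\|\bm\delta\|^2}.
\]
Whenever the third case occurs, $\bm\delta\ne\bm 0$ and $r'$ is real.
Moreover, for every $j\in[d]$,
\[
\max_{\bm\alpha\in B_1\cap B_2\cap H}|\bm x_{:j}^\top\bm\alpha|=\max\{U(\bm x_{:j}),U(-\bm x_{:j})\},
\]
and $\beta_j^*=0$ if this value is less than $\lambda$.
\end{theo}

Note S3 contains the proof.
The numbers $U(\pm\bm x_{:j})$ are the scores $u_j^\pm$ of the original statement, and they take $O(n)$ operations once the radii are known.
If $R_1=R_2$, then $C_1=\RR^n$, and we recover the single-reference GAP safe screening rule
\[
|\bm x_{:j}^\top\ta|+r(R)\|\bm x_{:j}-\Pi_{\bm 1}(\bm x_{:j})\|<\lambda\quad\Longrightarrow\quad\beta_j^*=0.
\]

\section*{Discussion}

For the SPP rule, the saving over the route through \citet{ndiaye} lies in Note S1.
The final step, in Note S2, is the usual sphere test combined with monotonicity.
The earlier route introduces a maximizer of $D$, locates it by strong concavity and dual optimality, and then links it to $\bm\beta^*$ by duality theory.
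Note S1 estimates $\bm\theta$ directly and evaluates $D$ only at the given point $\ta$.
Convexity of $L$ is never used, so both rules remain valid for smooth nonconvex losses, where strong duality can fail.
For such losses the gap may stay positive, and the rules may then discard few patterns.

For the multiple safe screening rule, a line segment replaces the change of coordinates and both Lagrangian systems.
The argument does not assume that the two spheres meet or that a constraint qualification holds.
Nested, tangent, concentric, and zero-radius balls therefore need no separate treatment.

The scores are the same as before, so the algorithms of \citet{yoshida} are unaffected.

\section*{Supplemental information}

\begin{description}
\item Note S1. Proof of Lemma~\ref{lem:grad}
\item Note S2. Proof of Theorem~\ref{the:spp}
\item Note S3. Proof of Theorem~\ref{the:multi}
\end{description}

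\begin{thebibliography}{99}

\bibitem[El Ghaoui et al.(2010)]{ghaoui}
El Ghaoui, L., Viallon, V., and Rabbani, T. (2010).
Safe feature elimination for the LASSO and sparse supervised learning problems.
arXiv:1009.4219.

\bibitem[Fercoq et al.(2015)]{fercoq}
Fercoq, O., Gramfort, A., and Salmon, J. (2015).
Mind the duality gap: safer rules for the Lasso.
\emph{Proc.\ ICML}. arXiv:1505.03410.

\bibitem[Herzet et al.(2022)]{herzet}
Herzet, C., Elvira, C., and Dang, H.-P. (2022).
Region-free safe screening tests for $\ell_1$-penalized convex problems.
\emph{Proc.\ EUSIPCO}. hal-03806099.

\bibitem[Kudo et al.(2004)]{kudo}
Kudo, T., Maeda, E., and Matsumoto, Y. (2004).
An application of boosting to graph classification.
\emph{Advances in Neural Information Processing Systems} 17.

\bibitem[Nakagawa et al.(2016)]{nakagawa}
Nakagawa, K., Suzumura, S., Karasuyama, M., Tsuda, K., and Takeuchi, I. (2016).
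Safe pattern pruning: an efficient approach for predictive pattern mining.
\emph{Proc.\ KDD}. arXiv:1602.04548.

\bibitem[Ndiaye et al.(2017)]{ndiaye}
Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. (2017).
Gap Safe screening rules for sparsity enforcing penalties.
\emph{Journal of Machine Learning Research} 18(128), 1--33.

\bibitem[Nesterov(2004)]{nesterov}
Nesterov, Y. (2004).
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer.

\bibitem[Ogawa et al.(2014)]{ogawa}
Ogawa, K., Suzuki, Y., Suzumura, S., and Takeuchi, I. (2014).
Safe sample screening for support vector machines.
arXiv:1401.6740.

\bibitem[Saigo et al.(2009)]{saigo}
Saigo, H., Nowozin, S., Kadowaki, T., Kudo, T., and Tsuda, K. (2009).
gBoost: a mathematical programming approach to graph classification and regression.
\emph{Machine Learning} 75, 69--89.

\bibitem[Tran et al.(2025)]{tran}
Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. (2025).
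One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls.
\emph{Open Journal of Mathematical Optimization} 6, article 7. arXiv:2312.00640.

\bibitem[Xiang et al.(2014)]{xiang}
Xiang, Z.~J., Wang, Y., and Ramadge, P.~J. (2014).
Screening tests for lasso problems.
arXiv:1405.4897.

\bibitem[Yoshida et al.(2023)]{yoshida}
Yoshida, T., Hanada, H., Nakagawa, K., Taji, K., Tsuda, K., and Takeuchi, I. (2023).
Efficient model selection for predictive pattern mining model by safe pattern pruning.
arXiv:2306.13561.

\end{thebibliography}

\clearpage
\appendix

\section*{Note S1: Proof of Lemma~\ref{lem:grad}}

\begin{proof}
(a) At the minimizer, $P$ is differentiable in the intercept and in each nonzero coefficient, so these partial derivatives vanish.
This says that $\bm 1^\top\bm\theta=0$, and that $\bm x_{:k}^\top\bm\theta=\lambda(1+\kappa|\beta_k^*|)\operatorname{sign}(\beta_k^*)$ when $\beta_k^*\neq0$.

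(b) Put $\bm z=X\bm\beta^*+\beta_0^*\bm 1$ and $\bm h=(\bm\theta-\ta)/\gamma$.
The Lipschitz condition gives
\[
L(\bm z+\bm h)-L(\bm z)=\int_0^1\nabla L(\bm z+s\bm h)^\top\bm h\,ds\le-\bm\theta^\top\bm h+\frac\gamma2\|\bm h\|^2 .
\]
Substitute $\bm z+\bm h$ and $\bm\beta^*$ into the suprema that define $L^*$ and $\Omega^*$.
Since $\ta^\top\bm 1=0$,
\begin{align*}
D(\ta)&\le L(\bm z+\bm h)+\ta^\top(\bm z+\bm h)+\Omega(\bm\beta^*)-\ta^\top X\bm\beta^*\\
&\le P(\bm\beta^*,\beta_0^*)-(\bm\theta-\ta)^\top\bm h+\frac\gamma2\|\bm h\|^2\\
&\le P(\tb,\tilde\beta_0)-\frac1{2\gamma}\|\bm\theta-\ta\|^2 .
\end{align*}
Thus $r(R)$ is real and $\|\bm\theta-\ta\|\le r(R)$.
\end{proof}

\section*{Note S2: Proof of Theorem~\ref{the:spp}}

\begin{proof}
Suppose that $p_j\sqsubset p_k$ and $\beta_k^*\ne0$.
By \eqref{eq:mono}, we have $\|\bm x_{:k}\|\le\|\bm x_{:j}\|$, and $\bm x_{:k}^\top\ta$ lies between $\sum_{i:\tilde\alpha_i<0}x_{ij}\tilde\alpha_i$ and $\sum_{i:\tilde\alpha_i>0}x_{ij}\tilde\alpha_i$.
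Lemma~\ref{lem:grad} and the Cauchy--Schwarz inequality now give
\[
\lambda\le|\bm x_{:k}^\top\bm\theta|\le|\bm x_{:k}^\top\ta|+r(R)\|\bm x_{:k}\|\le v_j(R).\qedhere
\]
\end{proof}

\section*{Note S3: Proof of Theorem~\ref{the:multi}}

\begin{proof}
Put $K_\ell=B_\ell\cap H$ and $K=K_1\cap K_2$.
By Lemma~\ref{lem:grad}, the compact set $K$ contains $\bm\theta$, and $\beta_j^*\ne0$ forces $\max_{\bm\alpha\in K}|\bm x_{:j}^\top\bm\alpha|\ge\lambda$.
It therefore suffices to show that the maximum of the \emph{height} $\bm a^\top\bm\alpha$ on $K$ is $U(\bm a)$.

If $\bar{\bm a}=\bm 0$, then the height vanishes on $H$, so $\bm a\in C_1\cap C_2$ and both values are zero.
Otherwise, by the Cauchy--Schwarz inequality, the highest point of $K_\ell$ is
\[
\bm q_\ell=\bm c_\ell+r_\ell\,\bar{\bm a}/\|\bar{\bm a}\|,
\]
and its height is $\bm a^\top\bm c_\ell+r_\ell\|\bar{\bm a}\|$.
Consider the affine function
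\begin{align}
g(\bm\alpha)&=\bigl(\|\bm\alpha-\bm c_2\|^2-r_2^2\bigr)-\bigl(\|\bm\alpha-\bm c_1\|^2-r_1^2\bigr)\label{eq:power}\\
&=2\bm\delta^\top(\bm\alpha-\bm c_2)-\|\bm\delta\|^2+r_1^2-r_2^2.\label{eq:affine}
\end{align}
Substituting $\bm q_1$ and $\bm q_2$ into \eqref{eq:affine} and \eqref{eq:power}, and using $\bar{\bm a}^\top\bm\delta=\bm a^\top\bm\delta$, we obtain
\begin{align*}
\bm a\in C_1&\iff g(\bm q_1)\le0\iff\bm q_1\in K,\\
\bm a\in C_2&\iff g(\bm q_2)\ge0\iff\bm q_2\in K.
\end{align*}
Since $K\subseteq K_\ell$, this settles the first two cases.

In the third case, $g(\bm q_1)>0>g(\bm q_2)$.
Hence $\bm\delta\neq\bm 0$, and \eqref{eq:affine} reads $g(\bm\alpha)=2\bm\delta^\top(\bm\alpha-\bm c')$.
By \eqref{eq:power}, the sets $K_1$ and $K_2$ meet the hyperplane $g=0$ in the same set $\Delta\subseteq K$.

Take any $\bm\alpha\in K$.
Move it in a straight line to $\bm q_1$ if $g(\bm\alpha)\le0$, and to $\bm q_2$ otherwise.
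The segment stays in the corresponding $K_\ell$, its height never decreases, and it contains a zero of $g$.
It thus contains a point of $\Delta$ at least as high as $\bm\alpha$.
So $\Delta$ is nonempty and has the same maximum height as $K$.

Finally, since $\bm c'-\bm c_2=t\bm\delta$, the Pythagorean theorem gives
\[
\Delta=\bigl\{\bm c'+\bm w\mid\bm w\in\{\bm 1,\bm\delta\}^\perp,\ \|\bm w\|^2\le r_2^2-t^2\|\bm\delta\|^2\bigr\}.
\]
In particular, $r'$ is real.
As $\bm 1^\top\bm\delta=0$, the projection of $\bm a$ onto $\{\bm 1,\bm\delta\}^\perp$ is $\bar{\bm a}-\Pi_{\bm\delta}(\bm a)$.
By the Cauchy--Schwarz inequality and its equality case, the maximum height on $\Delta$ is $\bm a^\top\bm c'+r'\|\bar{\bm a}-\Pi_{\bm\delta}(\bm a)\|$.
\end{proof}

\end{document}
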